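# AN ORACLE INEQUALITY FOR CROSS-VALIDATED AND REFITTED PENALIZED LEAST SQUARES WITH ARBITRARY PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In $K$-fold cross-validation, a penalty is chosen by fitting on part of the data, and the reported estimator is then refitted on all of it. General oracle inequalities cover the partial fits, but reach the refitted estimator only under stability assumptions that are ill-suited to $L_0$-type procedures. We show that penalized least squares needs no stability assumption if the selected penalty is multiplied by $\sqrt{1-1/K}$ before refitting. The result applies to global minimizers with any $M$ fixed, nonnegative, lower semicontinuous penalties, any coefficient vector, and any nonsingular predictor covariance. The root model error of the refitted estimator is at most $1+o(1)$ times that of the best penalty on the training sets, plus $O_P\{\sigma K\sqrt{\log(MK)/n}\}$. For fixed $K$, this holds for $d$ Gaussian predictors and independent errors with bounded kurtosis, provided models have at most $\bar k$ variables and $\bar k\log(ed/\bar k)=o(n)$. Non-Gaussian predictors are covered under stronger growth conditions. In these settings, cross-validated best subset selection attains the minimax sparse rate with no eigenvalue condition. We give a LASSO example in which every other constant multiplier, including the usual value 1, loses an unbounded factor.

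**Key words and phrases:** Best subset selection, cross-validation, instability, oracle inequality, penalized least squares, tuning parameter selection.

## 1 Introduction

Penalized least squares (PLS) procedures with nonconvex penalties are widely used for variable selection and estimation. Examples include best subset selection, SCAD (Fan and Li (2001)), MC+ (Zhang (2010)), and the seamless-$L_0$ (SELO) procedure of Dicker, Huang, and Lin (2013). Each requires a tuning parameter. Dicker, Huang, and Lin (2013) proved that BIC tunes SELO consistently under conditions on the eigenvalues of the design and the size of the coefficients. In their simulations, tuning on an independent validation sample usually gave smaller model error, but it required twice the data. The standard substitute is $K$-fold cross-validation (CV), followed by refitting on the whole sample.

The refitting step is poorly understood. The general oracle inequalities for CV concern the estimators computed on the training sets (van der Vaart, Dudoit, and van der Laan (2006); Arlot and Celisse (2010)). Lecué and Mitchell (2012) reached the refitted estimator by assuming that it is close to the training estimators, and stability is also central to more recent work (Lei (2025)). However, $L_0$-type estimators are discontinuous functions of the data, and Breiman (1996) argued that this instability makes them hard to tune.

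Results for the refitted estimator are available for particular methods. For the LASSO, Homrighausen and McDonald (2017) proved risk consistency, and Chetverikov, Liao, and Chernozhukov (2021) obtained the sparse rate up to a logarithmic factor under eigenvalue conditions. Miolane and Montanari (2021) treated independent Gaussian predictors whose number is proportional to $n$. Chaudhuri and Chatterjee (2023) covered several denoising methods, some of them nonconvex, with a modified procedure that selects the tuning parameter a second time on the full data. We know of no oracle inequality for the refitted estimator that covers arbitrary penalties.

In this paper we prove one, with leading constant $1+o(1)$, for global minimizers. The only change to ordinary CV is that the selected penalty is multiplied by $\sqrt{1-1/K}$ before refitting. We call this the *square-root rule*. We require distributional conditions on the data, and we require the largest model considered to be small relative to $n$. We make no assumption about stability, convexity, the condition number of the design, or the true coefficients. If $K$ grows slowly and the unpenalized fit is among the candidates, then at most sample sizes the refitted estimator also competes with the best full-sample fit, which is Breiman's "crystal ball" benchmark.

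It is an old idea that a tuning parameter should be adjusted to the sample size (Nason (1996); Feng and Yu (2019)), and the order $n^{-1/2}$ is familiar from LASSO theory. What we add is that one adjustment works for every penalty, and that it is needed. In a LASSO example with equicorrelated Gaussian predictors, every other constant multiplier increases the model error by a factor of nearly $\log d$. In an $L_0$ example with condition number 2, where CV ties are resolved toward the larger penalty, every training set finds the true model and the usual refit returns the empty one.

The proofs rest on one observation. Although a PLS estimator can jump, its root model error becomes a Lipschitz function of the noise after a suitable averaging over nearby sample sizes. This gives a version for arbitrary penalties of the concentration results known for convex ones (Chatterjee (2014); van de Geer and Wainwright (2017); Bellec and Tsybakov (2016)).

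## 2 Penalized least squares and the square-root rule

### 2.1 The model and the estimators

Let $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, be iid with

$$y_i=x_i^T\beta^*+\epsilon_i,\qquad E(\epsilon_ix_i)=0, \tag{1}$$

and suppose that $\Sigma=E(x_ix_i^T)$ is nonsingular. The root model error of $\beta$ is

$$\mathcal E(\beta)=\{(\beta-\beta^*)^T\Sigma(\beta-\beta^*)\}^{1/2}.$$

Write $||\beta||_0$ for the number of nonzero entries of $\beta$. Fix a maximal model size $1\le\bar k\le d$ and put

$$\mathcal B=\{\beta\in\mathbb R^d;\ ||\beta||_0\le\bar k\},\qquad D=\bar k\log(ed/\bar k).$$

Taking $\bar k=d$ imposes no restriction and gives $D=d$. We do not assume that $\beta^*\in\mathcal B$.

A *penalty* is any nonrandom, lower semicontinuous function $Q:\mathcal B\to[0,\infty]$ that is finite somewhere. Let $I\subseteq\{1,\dots,n\}$ have $N$ elements, and let $y_I$ and $X_I$ contain the corresponding observations. A PLS estimator on $I$ is a global minimizer over $\mathcal B$ of

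$$\frac1{2N}||y_I-X_I\beta||^2+\frac{Q(\beta)}{\sqrt N}. \tag{PL}$$

Ties may be broken by any measurable rule that uses only the observations in $I$.

Best subset selection of size $k$ takes $Q(\beta)=0$ if $||\beta||_0\le k$ and $Q(\beta)=\infty$ otherwise. SELO takes $Q$ proportional to $\sum_jp_\tau(\beta_j)$, where

$$p_\tau(b)=\frac1{\log 2}\log\left(\frac{|b|}{|b|+\tau}+1\right),$$

and we let $p_0(b)=I\{b\ne0\}$ denote the $L_0$ penalty. LASSO, SCAD, MC+, group penalties, and constraints to closed subsets of $\mathcal B$ are also included.

### 2.2 The square-root rule

For a single sample, the factor $N^{-1/2}$ in (PL) is only a normalization. It matters when a penalty is carried from one sample size to another. The usual convention keeps the second term of (PL) unchanged as $N$ varies (Friedman, Hastie, and Tibshirani (2010)). The square-root rule keeps $Q$ unchanged.

To see why, let $w_i=\Sigma^{-1/2}x_i$ and

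$$u=\Sigma^{1/2}(\beta-\beta^*),\qquad W_I=\frac1N\sum_{i\in I}w_iw_i^T,\qquad Z_I=\frac1{\sqrt N}\sum_{i\in I}\epsilon_iw_i.$$

Then $\mathcal E(\beta)=||u||$. Regarding $Q$ as a function of $u$, minimizing (PL) is the same as minimizing

$$\frac{\sqrt N}2\,u^TW_Iu-Z_I^Tu+Q(u). \tag{2}$$

If $W_I$ were the identity and $Z_I$ did not change with $I$, then more data would only increase the weight on $||u||^2$, and the error could not grow. The difficulty is that $Z_I$ does change, and a small change can move the minimizer a long way.

### 2.3 Theoretical properties of the model error

We assume throughout that *one* of the following conditions holds for some $\sigma>0$ and $\kappa\ge1$. Each comes with its own measure of dimension, $\Delta$.

**(A)** [Gaussian predictors] $x_i\sim N(0,\Sigma)$, and $\epsilon_i$ is independent of $x_i$ with mean 0, variance $\sigma^2$, and $E\epsilon_i^4\le\kappa\sigma^4$. Here $\Delta=D$.

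**(B)** [Gaussian errors] $E\exp\{(v^Tw_i)^2/\kappa\}\le2$ for all unit vectors $v$, and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $x_i$. Here $\Delta=D^2$.

**(C)** [Fourth moments] For all unit vectors $v$, we have $E(v^Tw_i)^4\le\kappa$, $E(\epsilon_iv^Tw_i)^2\le\sigma^2$, and $E(\epsilon_iv^Tw_i)^4\le\kappa\{E(\epsilon_iv^Tw_i)^2\}^2$. Here $\Delta=d^2$.

None of these restricts $\beta^*$ or the eigenvalues of $\Sigma$. Conditions (A) and (B) allow $d\gg n$. Condition (C) allows heteroscedastic errors and a nonlinear regression function. Below, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line. All proofs are in the Appendix.

**Theorem 1.** *Suppose that (A), (B), or (C) holds. Let $Q_1,\dots,Q_M$ be penalties and let $0<s\le1/2$. There are nonrandom, nonincreasing functions $r_1,\dots,r_M$ on $(0,\infty)$ with the following property. Let $|I|=N$, let $\alpha,\delta\in(0,1]$, and put*

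$$\zeta=\frac{C\sigma}{s}\sqrt{\frac{\log(eM/\alpha)}N}.$$

*With probability at least $1-\alpha-C\Delta/(Ns^2\delta^2)$, for every $m$, every minimizer $\hat\beta$ of (PL) with penalty $Q_m$ satisfies*

$$(1-\delta)\,r_m\{(1+s)N\}-\zeta\ \le\ \mathcal E(\hat\beta)\ \le\ (1+\delta)\,r_m\{(1-s)N\}+\zeta.$$

*Remark 1.* Thus every penalty has a deterministic, monotone learning curve, up to a small shift in the sample size. The shift cannot be dropped. A penalty that is finite at only two distant points, one of them $\beta^*$, can be balanced so that each point is chosen with probability near $1/2$ at a given $N$.

## 3 Tuning parameter selection

Let $K\ge2$ divide $n$. Split the indices into fixed folds $I_1,\dots,I_K$ of equal size, and let $t=n(1-1/K)$ be the size of a training set. Given penalties $Q_1,\dots,Q_M$, let $\hat\beta_m^{(\ell)}$ be the PLS estimator on the complement of $I_\ell$, and let $\hat\beta_m$ be the PLS estimator on the full sample. Let $\hat m$ be any minimizer of

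$$\mathrm{CV}(m)=\frac1n\sum_{\ell=1}^K||y_{I_\ell}-X_{I_\ell}\hat\beta_m^{(\ell)}||^2.$$

The reported estimator is $\hat\beta_{\hat m}$.

In the customary notation, one runs ordinary CV and multiplies the selected penalty by $c_K=\sqrt{1-1/K}$ before refitting. For SELO, $L_0$, and LASSO, this replaces $\hat\lambda$ by $c_K\hat\lambda$. For MC+, it replaces $(\hat\lambda,\gamma)$ by $(c_K\hat\lambda,\gamma/c_K)$. For best subset selection indexed by size, it changes nothing.

Define

$$\bar{\mathcal E}_m=\left\{\frac1K\sum_{\ell=1}^K\mathcal E(\hat\beta_m^{(\ell)})^2\right\}^{1/2}.$$

For $\alpha,\delta\in(0,1]$, write

$$L=\log\left(\frac{eMK}\alpha\right),\qquad \pi_n=\alpha+\frac{CK^3\Delta}{n\delta^2}.$$

**Theorem 2.** *Suppose that (A), (B), or (C) holds. For any penalties $Q_1,\dots,Q_M$, both of the following hold with probability at least $1-\pi_n$.*

*(i) [Refitting] For all $m$ and $\ell$,*

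$$\mathcal E(\hat\beta_m)\le(1+\delta)\,\mathcal E(\hat\beta_m^{(\ell)})+C\sigma K\sqrt{L/n}.$$

*(ii) [Oracle inequality]*

$$\mathcal E(\hat\beta_{\hat m})\le(1+\delta)\min_m\bar{\mathcal E}_m+C\sigma K\sqrt{L/n}.$$

*Remark 1.* If $\kappa$ is bounded and $K^3\Delta/n\to0$, then $\delta$ may tend to 0. Under (A) with fixed $K$ and no limit on model size, this is the condition $d/n\to0$.

*Remark 2.* The remainder depends on the penalties only through $\log M$. One may therefore tune over a fine grid of $(\lambda,\tau)$, or over several kinds of penalty at once, at little cost.

The benchmark in Theorem 2 uses $t$ observations. The next result replaces it by the best fit on all $n$.

**Theorem 3.** *Suppose that (A), (B), or (C) holds. Fix the distribution of $(x_i,y_i)$, the penalties, $K$, and $\delta\in(0,1]$.*

*(a) [Arbitrary penalties] Suppose that one of the $Q_m$ is identically zero on $\mathcal B$, and let $n_0\ge K^2$ be a multiple of $K$. For all multiples $n$ of $K$ in $[n_0,2n_0]$, apart from a nonrandom fraction of at most $C\log(eD)/(K\delta)$,*

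$$\mathcal E(\hat\beta_{\hat m})\le(1+\delta)\min_m\mathcal E(\hat\beta_m)+C\sigma K\sqrt{L/n} \tag{3}$$

*with probability at least $1-\pi_n$.*

*(b) [Convex penalties] Suppose that $\bar k=d$ and every $Q_m$ is convex. Then, for every multiple $n$ of $K$, (3) holds with probability at least $1-\pi_n$ when $1+\delta$ is replaced by $1+\delta+C/K$.*

*Remark 3.* Suppose that $\kappa$ is bounded, $K/\log(eD)\to\infty$, and $K^3\Delta/n\to0$. Suppose also that the smallest model error is of larger order than $\sigma^2K^2\log(MK)/n$. Then, in the setting of part (a) and outside a vanishing fraction of sample sizes, the ratio of the CV model error to the crystal ball model error tends to 1 in probability. This holds however unstable the estimators are.

For $L_0$-type procedures the benchmark can be bounded explicitly. We use the convention $0\log(ed/0)=0$.

**Corollary 1.** *Suppose that (A), (B), or (C) holds. Each of the following holds with probability at least $1-\pi_n$.*

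*(a) [Best subset] If CV chooses among the sizes $0,1,\dots,\bar k$, then*

$$\mathcal E(\hat\beta_{\hat m})\le\inf_{\beta\in\mathcal B}\left\{(1+\delta)\,\mathcal E(\beta)+C\sigma\sqrt{\frac{||\beta||_0\log(ed/||\beta||_0)}n}\right\}+C\sigma K\sqrt{\frac Ln}.$$

*(b) [SELO and $L_0$] Suppose that $\max_j\Sigma_{jj}\le1$ and $0\le\tau\le\sigma/\sqrt{n\bar k}$. Let the training penalties be $Q_m(\beta)/\sqrt t=\lambda_m\sum_jp_\tau(\beta_j)$. There is a constant $C_0$, depending only on $\kappa$, such that for every $m$ with $\lambda_m\ge C_0\sigma^2\{\log(ed)+L\}/n$,*

$$\mathcal E(\hat\beta_{\hat m})^2\le C\inf_{\beta\in\mathcal B}\left\{\mathcal E(\beta)^2+\lambda_m(||\beta||_0+1)\right\}+\frac{C\sigma^2K^2L}n.$$

*Remark 4.* Let $K$ be fixed, let $\Delta/n\to0$, and let $\beta^*$ have $1\le d_0\le\bar k$ nonzero entries. Part (a) shows that unmodified cross-validated best subset selection has model error $O_P\{\sigma^2d_0\log(ed/d_0)/n\}$ for every $\Sigma$. This is the minimax rate for well-conditioned designs (Raskutti, Wainwright, and Yu (2011)). Such rates were known for theoretically calibrated penalties (Baraud, Giraud, and Huet (2009), for instance). The point here is that they hold for CV with refitting.

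*Remark 5.* The bound on $\tau$ in part (b) holds for large $n$ under conditions (A) and (D) of Dicker, Huang, and Lin (2013).

## 4 Other refitting rules

In this section $K$ is fixed, $\bar k=d\to\infty$, $x_i\sim N(0,\Sigma)$, and $\epsilon_i\sim N(0,1)$ is independent of $x_i$. CV selects $\hat\lambda$ from a nonrandom grid of $M$ positive values, using the training objective $(2t)^{-1}||y_I-X_I\beta||^2+\lambda P(\beta)$. For a constant $c>0$, let $\hat\beta[c]$ minimize

$$\frac1{2n}||y-X\beta||^2+c\hat\lambda P(\beta).$$

The usual rule is $c=1$, and the square-root rule is $c=c_K$.

### 4.1 The multiplier is unique

**Theorem 4.** *Let $P(\beta)=||\beta||_1$ and $d/n\to0$. With $\mathbf 1$ the vector of ones, take*

$$\Sigma=\frac{I_d+\mathbf 1\mathbf 1^T}2,\qquad\beta^*=\frac{H\mathbf 1}{d\sqrt t},\qquad H=\frac{\sqrt{\log d}}{\log\log d}.$$

*Suppose that the grid contains $\lambda_0=(\sqrt{\log d}+1)/\sqrt t$ and that $\log M=o(H^2)$. Then*

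$$n\,\mathcal E(\hat\beta[c_K])^2=O_P\{\log(eM)\},$$

*whereas $P\{n\,\mathcal E(\hat\beta[c])^2\ge H^2/2\}\to1$ for every fixed $c\ne c_K$.*

For a grid of bounded size, the usual cross-validated LASSO is therefore worse than another point on its own solution path by a factor of order at least $\log d/(\log\log d)^2$.

### 4.2 The usual rule with the $L_0$ penalty

**Theorem 5.** *Let $P(\beta)=||\beta||_0$ and $d^2\le n$. Take*

$$\Sigma=I_d-\frac{\mathbf 1\mathbf 1^T}{2d},\qquad\beta^*=\rho\mathbf 1,\qquad\frac{n\rho^2}{\log d}\to\infty,\qquad\frac{n\rho^2}d\to0.$$

*Suppose that the grid contains*

$$\lambda_0=\frac{\rho^2}4+\frac1{2n}\left\{1+\frac1{2(K-1)}\right\}$$

*and that CV ties are resolved in favor of the largest $\lambda$. With probability tending to 1, all $K$ training fits at $\hat\lambda$ select the true model, $\hat\beta[c_K]$ is the least squares estimator for the true model, and $\hat\beta[1]=0$. Moreover,*

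$$\frac{\mathcal E(\hat\beta[1])^2}{\mathcal E(\hat\beta[c_K])^2}=\{1+o_P(1)\}\frac{n\rho^2}2.$$

The eigenvalues of this $\Sigma$ are $1/2$ and 1, and the ratio can be as large as $d^{1-o(1)}$. The cause is that noise improves the in-sample fit more on a training set than on the full sample. A value of $\lambda$ that admits the true model on every training set can then exclude it on the full sample.

## 5 Discussion

*Local minima.* Our results concern global minimizers. They do not cover a local minimizer returned by coordinate descent, because the proof compares the estimator with competitors that may be far away.

*The number of folds.* The bounds are informative for fixed or slowly growing $K$, and say nothing about leave-one-out CV. We do not claim that the powers of $K$ are optimal.

*Large models.* Some limit on model size is necessary. With independent Gaussian predictors and $d=n$, the minimum-norm least squares fit has bounded model error on the training sets but not on the full sample. We have not determined how far the requirement $\Delta=o(n)$ can be relaxed.

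*GLMs.* Lemma 1 below uses little beyond the fact that the objective is linear in $b$ and $z$. This suggests an extension to penalized likelihood, which we have not carried out.

## Appendix

Lemma 1 constructs a Lipschitz substitute for the root model error, and Lemma 2 shows that it concentrates. Theorem 1 follows by placing the actual error between two such substitutes. Averaging over a parameter to obtain concentration is a familiar device in spin glass theory (Ghirlanda and Guerra (1998)). The weight function below is the one commonly used with the van Trees inequality (Gill and Levit (1995)).

Let $U=\Sigma^{1/2}(\mathcal B-\beta^*)$. Let $\mathcal U$ be the union of the subspaces $\Sigma^{1/2}\mathrm{span}\{\beta^*,e_j;\ j\in S_1\cup S_2\}$ over all $S_1,S_2$ of size $\bar k$, where the $e_j$ are the coordinate vectors. There are at most $e^{2D}$ of these, each of dimension at most $3D$, and $\mathcal U$ contains both $U$ and $U-U$. Define

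$$||z||_*=\sup_{u\in\mathcal U,\ ||u||=1}|z^Tu|\le||z||,\qquad\eta_I=\sup_{u\in\mathcal U,\ ||u||=1}|u^TW_Iu-1|.$$

For a penalty $Q$, $b>0$, and $z\in\mathbb R^d$, let

$$V(b,z)=\min_{u\in U}\left\{\frac b2||u||^2-z^Tu+Q(u)\right\}. \tag{4}$$

The minimizers form a nonempty compact set. Let $R(b,z)$ be the largest norm of a minimizer.

**Lemma 1.** *The function $R(b,z)$ is nonincreasing in $b$. For an interval $[b_0,b_0+h]\subset(0,\infty)$, define*

$$\omega(b)=\frac2h\sin^2\left\{\frac{\pi(b-b_0)}h\right\},\qquad f(z)=\left\{\int_{b_0}^{b_0+h}\omega(b)R(b,z)^2\,db\right\}^{1/2},$$

*and let $\Lambda=2\pi/h$. Then $|f(z)-f(z')|\le\Lambda||z-z'||_*$ for all $z,z'$.*

*Proof.* Let $u$ and $u'$ be minimizers at $(b,z)$ and $(b',z)$. Adding the two optimality inequalities gives $(b-b')(||u||^2-||u'||^2)\le0$, which proves the first claim.

The function $V$ is finite, and it is jointly concave as an infimum of affine functions. It is therefore locally Lipschitz. If $u$ is a minimizer, then $(||u||^2/2,-u)$ is a supergradient of $V$. Hence $R^2=2\partial_bV$ wherever this derivative exists. Since $\omega$ vanishes at both endpoints, integration by parts gives

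$$f(z)^2=-2\int\omega'(b)V(b,z)\,db. \tag{5}$$

Also, $\omega$ is a probability density with $\int\omega'^2/\omega=\Lambda^2$. By the Cauchy–Schwarz inequality,

$$\int|\omega'(b)|R(b,z)\,db\le\Lambda f(z). \tag{6}$$

Now put $z_a=z+a(z'-z)$ and $\psi(a)=f(z_a)^2$. The supergradient formula shows that $|\partial_aV(b,z_a)|\le||z'-z||_*R(b,z_a)$ for almost every $(b,a)$. By (5), (6), and Fubini's theorem, $\psi$ is absolutely continuous and

$$|\psi'(a)|\le2\Lambda||z'-z||_*\,\psi(a)^{1/2}$$

almost everywhere. Thus $(\psi+\nu)^{1/2}$ has Lipschitz constant at most $\Lambda||z'-z||_*$ for every $\nu>0$. Letting $\nu\to0$ proves the lemma. □

Let $G\sim N(0,\Gamma)$, where $\Gamma=E(\epsilon_i^2w_iw_i^T)$. Under each of (A)–(C), $\Gamma\preceq\sigma^2I_d$, with equality under (A) and (B).

**Lemma 2.** *Suppose that (A), (B), or (C) holds, and let $|I|=N$.*

*(i) $E||G||_*^2\le C\sigma^2D$, and $P(\eta_I>a)\le C\Delta/(Na^2)$ for $0<a\le1$.*

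*(ii) There is an event $\Omega_I$, determined by the observations in $I$ and independent randomization, with $P(\Omega_I^c)\le C\Delta/N$ and the following property. For every $x\ge1$, every fixed $u\in\mathcal U$, and every $f$ as in Lemma 1,*

$$P\left(\Omega_I,\ |Z_I^Tu|>C\sigma\sqrt x\,||u||\right)\le2e^{-x}, \tag{7}$$

$$P\left(\Omega_I,\ \big|f(Z_I)-\{Ef(G)^2\}^{1/2}\big|>C\sigma\Lambda\sqrt x\right)\le2e^{-x}. \tag{8}$$

*Proof.* (i) The first bound follows from Gaussian concentration and a union bound over the subspaces that make up $\mathcal U$.

Under (A) or (B), we use Theorem 5.39 of Vershynin (2012). It states that an $N\times p$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $C\sqrt p+v$ of $\sqrt N$, with probability at least $1-2e^{-v^2/C}$. Apply this on each subspace with $v=a\sqrt N/8$. When $Na^2$ exceeds a large multiple of $D$, a union bound gives $P(\eta_I>a)\le2e^{-Na^2/C}$, which implies the claim. Otherwise the claim is trivial. Under (C), we have $E||W_I-I_d||_F^2\le E||w_i||^4/N\le\kappa d^2/N$, and Markov's inequality applies.

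(ii) Under (A) and (C), we couple $Z_I$ with $G$ so that

$$E||Z_I-G||_*^2\le C\sigma^2\Delta/N. \tag{9}$$

Under (A), $Z_I=\hat\sigma g$, where $\hat\sigma^2=||\epsilon_I||^2/N$ and $g\sim N(0,I_d)$ is independent of $\epsilon_I$. Take $G=\sigma g$. Since $E(\hat\sigma-\sigma)^2\le E(\hat\sigma^2-\sigma^2)^2/\sigma^2\le\kappa\sigma^2/N$, (9) follows from (i).

Under (C), we use Theorem 1 of Bonis (2020). For iid centered isotropic vectors $\xi_i\in\mathbb R^p$ with finite fourth moments, it bounds the quadratic Wasserstein distance between $N^{-1/2}\sum_{i=1}^N\xi_i$ and $N(0,I_p)$ by

$$Cp^{1/4}\,\big|\big|E(\xi_1\xi_1^T||\xi_1||^2)\big|\big|_F^{1/2}\,N^{-1/2}.$$

Take $\xi_i=\Gamma^{-1/2}\epsilon_iw_i$ on the range of $\Gamma$, which has dimension $p\le d$. By (C) and the Cauchy–Schwarz inequality, the matrix above has operator norm at most $\kappa p$, and hence Frobenius norm at most $\kappa p^{3/2}$. This gives (9).

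In both cases, let $\Omega_I=\{||Z_I-G||_*\le\sigma\}$. By Lemma 1, $f(G)$ is a $\sigma\Lambda$-Lipschitz function of a standard Gaussian vector. It is therefore within $\sigma\Lambda\sqrt{2x}$ of its mean with probability at least $1-2e^{-x}$, and its mean is within $\sigma\Lambda$ of its $L_2$ norm. On $\Omega_I$, $|f(Z_I)-f(G)|\le\sigma\Lambda$. This proves (8), and (7) follows in the same way.

Under (B), let $\eta=1/(2\sqrt D)$ and $\Omega_I=\{\eta_I\le\eta\}$. The proof of (i) gives $P(\eta_I>a)\le CD/(Na^2)$, so $P(\Omega_I^c)\le CD^2/N$. Condition on predictors for which $\Omega_I$ holds. Then $Z_I\sim N(0,\sigma^2W_I)$, and (7) is immediate. By Lemma 1, $f(Z_I)$ is a Lipschitz function of $\epsilon_I$ with constant $\Lambda\sqrt{1+\eta}$. To prove (8), it therefore suffices to show that $|r_Z-r|\le C\sigma\Lambda$, where $r_Z^2=Ef(Z_I)^2$ and $r^2=Ef(G)^2$.

The Sudakov–Fernique inequality states that, of two separable Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Adler and Taylor (2007), Theorem 2.2.3). Since $U-U\subseteq\mathcal U$, it shows that both $EV(b,Z_I)$ and $EV(b,G)$ lie between $EV\{b,(1+\eta)G\}$ and $EV\{b,(1-\eta)G\}$. Evaluating the objective for $(1-\eta)G$ at a minimizer for $(1+\eta)G$, we obtain

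$$|EV(b,Z_I)-EV(b,G)|\le2\eta\,E\big[||G||_*R\{b,(1+\eta)G\}\big].$$

Let $a=\eta\Lambda(E||G||_*^2)^{1/2}$, so that $a\le C\sigma\Lambda$. By (5), (6), and Lemma 1,

$$|r_Z^2-r^2|\le4\eta\Lambda\,E\big[||G||_*f\{(1+\eta)G\}\big]\le4a(r+a).$$

It follows that $r_Z\le r+2a$. If $r\ge a$, then $r-r_Z\le4a(r+a)/r\le8a$, and if $r<a$, then $r-r_Z<a$. Thus $|r_Z-r|\le8a$. □

*Proof of Theorem 1.* For $x>0$, let $f_{m,x}$ be the function in Lemma 1 for the penalty $Q_m$ and the interval $[(1-s/8)\sqrt x,(1+s/8)\sqrt x]$. Define $r_m(x)=\{Ef_{m,x}(G)^2\}^{1/2}$. A change of variable gives

$$r_m(x)^2=E\int_{1-s/8}^{1+s/8}\omega_1(a)R_m(a\sqrt x,G)^2\,da \tag{10}$$

for a density $\omega_1$ that does not depend on $x$. Hence $r_m$ is nonincreasing.

Suppose that $\eta_I\le s\delta/16$. Let $\hat u$ minimize (2), and let $u$ be a minimizer in (4) at $(b,Z_I)$ with $||u||=R_m(b,Z_I)$. Adding their optimality inequalities gives

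$$(\sqrt N-b)(||\hat u||^2-||u||^2)\le\sqrt N\,\eta_I(||\hat u||^2+||u||^2).$$

If $b\le(1-s/4)\sqrt N$, then $||\hat u||^2-||u||^2\le(\delta/4)(||\hat u||^2+||u||^2)$, and so $||\hat u||\le(1+\delta)||u||$. If $b\ge(1+s/4)\sqrt N$, the same argument gives $||u||\le(1+\delta)||\hat u||$.

The interval for $x=(1-s)N$ lies in the first range, and the interval for $x=(1+s)N$ lies in the second. Therefore

$$(1-\delta)f_{m,(1+s)N}(Z_I)\le||\hat u||\le(1+\delta)f_{m,(1-s)N}(Z_I).$$

Both intervals have length at least $s\sqrt N/6$. Apply (8) to these $2M$ functions with $x=\log(4M/\alpha)$, and bound $P(\eta_I>s\delta/16)$ and $P(\Omega_I^c)$ by Lemma 2. □

*Proof of Theorem 2.* Put $s=1/(2K)$ and $\delta'=\delta/10$. Apply Theorem 1 to the full sample and to the $K$ training sets, with $\delta'$ in place of $\delta$ and $\alpha/(2K+2)$ in place of $\alpha$. Since $t\ge n/2$, the total failure probability is at most $\alpha/2+CK^3\Delta/(n\delta^2)$, and each remainder is at most $\zeta=C\sigma K\sqrt{L/n}$. Because $(1+s)t\le(1-s)n$,

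$$\mathcal E(\hat\beta_m)\le(1+\delta')\,r_m\{(1+s)t\}+\zeta\le\frac{1+\delta'}{1-\delta'}\left\{\mathcal E(\hat\beta_m^{(\ell)})+\zeta\right\}+\zeta. \tag{11}$$

This proves (i).

For (ii), we use the standard hold-out argument. Let $u_{m\ell}=\Sigma^{1/2}(\hat\beta_m^{(\ell)}-\beta^*)$. Then

$$\mathrm{CV}(m)-\frac{||\epsilon||^2}n=\frac1K\sum_{\ell=1}^K\left(u_{m\ell}^TW_{I_\ell}u_{m\ell}-2\sqrt{K/n}\,Z_{I_\ell}^Tu_{m\ell}\right).$$

The vector $u_{m\ell}$ is independent of the observations in $I_\ell$, so (7) applies conditionally on it. Outside an event of probability at most $\alpha/2+CK^2\Delta/(n\delta^2)$, we have $\eta_{I_\ell}\le\delta'$ and $|Z_{I_\ell}^Tu_{m\ell}|\le C\sigma\sqrt L\,||u_{m\ell}||$ for all $m$ and $\ell$. With $v=C\sigma\sqrt{KL/n}$, it follows that

$$\left|\mathrm{CV}(m)-\frac{||\epsilon||^2}n-\bar{\mathcal E}_m^2\right|\le\delta'\bar{\mathcal E}_m^2+v\bar{\mathcal E}_m.$$

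Since $\mathrm{CV}(\hat m)\le\mathrm{CV}(m)$, we obtain $\bar{\mathcal E}_{\hat m}-\bar{\mathcal E}_m\le\delta'(\bar{\mathcal E}_{\hat m}+\bar{\mathcal E}_m)+v$. Thus

$$\bar{\mathcal E}_{\hat m}\le\frac{1+\delta'}{1-\delta'}\min_m\bar{\mathcal E}_m+2v. \tag{12}$$

Apply (11) with $m=\hat m$ and the fold $\ell$ whose error is smallest, and then apply (12). Since $\{(1+\delta')/(1-\delta')\}^2\le1+\delta$, this proves (ii). □

*Proof of Theorem 3.* Keep $s$, $\delta'$, and $\zeta$ as above, and let $r=\min_mr_m$. Note that $(1-s)t\ge(1-3s)n\ge n/4$. By Theorems 1 and 2, applied with $\delta'$, the following hold with probability at least $1-\pi_n$:

$$\mathcal E(\hat\beta_{\hat m})\le(1+\delta')^2\,r\{(1-3s)n\}+C\zeta,\qquad\min_m\mathcal E(\hat\beta_m)\ge(1-\delta')\,r\{(1+s)n\}-C\zeta. \tag{13}$$

It remains to compare the two values of $r$.

(a) Let $u_0$ be a point of $U$ with the smallest norm. Then $r(x)\ge||u_0||$ for all $x$. For the zero penalty, comparing a minimizer in (4) with $u_0$ gives $R(b,z)\le||u_0||+2||z||_*/b$. By Lemma 2 (i), $r(x)\le||u_0||+C\sigma\sqrt{D/x}$. Consequently, the nonincreasing function

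$$\phi(x)=\log\{r(x)+\sigma/\sqrt{n_0}\}$$

decreases by at most $C\log(eD)$ over $[n_0/5,3n_0]$.

Consider the intervals $[(1-3s)n,(1+s)n]$, where $n$ ranges over the multiples of $K$ in $[n_0,2n_0]$. Two values of $n$ whose intervals intersect differ by at most $8sn_0=4n_0/K$. Each point therefore lies in at most $4n_0/K^2+1\le5n_0/K^2$ intervals, and

$$\sum_n\big[\phi\{(1-3s)n\}-\phi\{(1+s)n\}\big]\le\frac{Cn_0\log(eD)}{K^2}.$$

The sum has more than $n_0/K$ terms, all nonnegative. The fraction that exceed $\delta'$ is at most $C\log(eD)/(K\delta)$. For every other $n$,

$$r\{(1-3s)n\}\le e^{\delta'}\big[r\{(1+s)n\}+\sigma/\sqrt{n_0}\big].$$

Since $(1+\delta')^2e^{\delta'}/(1-\delta')\le1+\delta$, (3) follows from (13).

(b) Let $b>b'$, and let $u,u'$ be the minimizers in (4), with norms $R\le R'$. Then $z-bu\in\partial Q(u)$ and $z-b'u'\in\partial Q(u')$. Monotonicity of the subdifferential gives $(bu-b'u')^T(u-u')\le0$, and hence $(bR-b'R')(R-R')\le0$. It follows that $bR\ge b'R'$. By (10), $\sqrt x\,r(x)$ is nondecreasing. Thus $r\{(1-3s)n\}\le(1+C/K)\,r\{(1+s)n\}$, and (13) completes the proof. □

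*Proof of Corollary 1.* By Theorem 2, applied with $\delta/10$ and $\alpha/2$, it suffices to bound the errors of the training fits. For a training set $I$, let $z_k$ be the supremum of $|Z_I^Tu|$ over unit vectors in the spaces $\Sigma^{1/2}\mathrm{span}\{\beta^*,e_j;\ j\in S\}$ with $|S|=k$. The unit sphere of each space has a $1/2$-net with at most $5^{k+1}$ points. By Lemma 2 and a union bound, we may assume that, for all training sets and all $0\le k\le\bar k$,

$$\eta_I\le\delta/10,\qquad z_k\le C\sigma\sqrt{k\log(ed/k)+L}.$$

(a) Let $\beta\in\mathcal B$ correspond to $u$, and let $\hat u$ correspond to the training fit of size $k=||\beta||_0$. Comparing the values of (2) at $\hat u$ and $u$ gives

$$||\hat u||-||u||\le\eta_I(||\hat u||+||u||)+2z_k/\sqrt t,$$

and the claim follows.

(b) Let $P(\beta)=\sum_jp_\tau(\beta_j)\le||\beta||_0$. For $\beta\in\mathcal B$, let $\beta'$ retain the entries with $|\beta_j|>\tau$, and put $k=||\beta'||_0$. For $\tau>0$, the function $p_\tau$ is increasing and concave on $[0,\infty)$, with $p_\tau(\tau)>1/2$. Hence $k\le2P(\beta)$ and $||\beta-\beta'||_1\le2\tau P(\beta)$, and both bounds are trivial for $\tau=0$. Since $\Sigma_{jj}\le1$,

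$$|Z_I^Tu|\le z_k||u||+2\tau(z_k+z_1)P(\beta).$$

Now use $z_k||u||/\sqrt t\le||u||^2/8+2z_k^2/t$ and the bound on $\tau$. If $C_0$ is large enough, then for all $\beta\in\mathcal B$,

$$|Z_I^Tu|/\sqrt t\le||u||^2/8+\lambda_m\{P(\beta)+1\}.$$

As $\eta_I\le1/2$, the objective (2) divided by $\sqrt t$ lies between $||u||^2/8-\lambda_m$ and $7||u||^2/8+\lambda_m\{2P(\beta)+1\}$. Its minimizer therefore satisfies $||\hat u||^2\le7\mathcal E(\beta)^2+16\lambda_m(||\beta||_0+1)$ for every $\beta\in\mathcal B$. □

*Proof of Theorem 4.* Let $I$ be a training set or the full sample, with $N=|I|$. We have $\eta_I=o_P(1)$ and

$$X_I^T\epsilon_I/\sqrt N=\hat\sigma z,\qquad z_j=(\xi_0+\xi_j)/\sqrt2,$$

where $\xi_0,\dots,\xi_d$ are iid $N(0,1)$ and $\hat\sigma=1+O_P(n^{-1/2})$. In particular, $||\hat\sigma z||_\infty=\{1+o_P(1)\}\sqrt{\log d}$. Also, $||X_I^TX_Iv/N||_\infty\le(1+\eta_I)(v^T\Sigma v)^{1/2}$ for all $v$, and $H^2/2\le N\mathcal E(0)^2=o(\log d)$.

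Fix $\gamma\in(0,1)$, and let $\hat\beta$ be the LASSO on $I$ at level $\mu$. The optimality conditions imply that, with probability tending to 1 and simultaneously for all $\mu>0$,

$$\begin{aligned}\mu\sqrt N\ge(1+\gamma)\sqrt{\log d}&\ \Longrightarrow\ \hat\beta=0,\\ \mu\sqrt N\le(1-\gamma)\sqrt{\log d}&\ \Longrightarrow\ N\mathcal E(\hat\beta)^2\ge(\gamma^2/4)\log d.\end{aligned} \tag{14}$$

In either case, $N\mathcal E(\hat\beta)^2\ge H^2/2$ for large $d$.

We next show that each training fit at $\lambda_0$ has $t\,\mathcal E^2=O_P(1)$. Rescale by $\theta=\sqrt t\beta$ and $\theta^*=H\mathbf 1/d$, and let $\nu=\sqrt{\log d}+1$. First consider the minimizer $\tilde\theta$ of

$$\tfrac12(\theta-\theta^*)^T\Sigma(\theta-\theta^*)-z^T\theta+\nu||\theta||_1.$$

Let $S_\nu$ denote soft thresholding at $\nu$, and put $T(a)=\sum_{j=1}^d2S_\nu(\xi_j/\sqrt2+a)$. The optimality conditions give $\tilde\theta_j=2S_\nu(\xi_j/\sqrt2+a)$, where $a$ is the unique solution of

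$$T(a)+2a=H+H/d+\sqrt2\,\xi_0. \tag{15}$$

With probability tending to 1, $\max_{j\ge1}|\xi_j|\le\sqrt{2\log d}$. On this event, $T(1)=0$, and all terms of $T(a)$ are nonnegative for $a\ge1$. The number of $j\ge1$ with $\xi_j/\sqrt2>\sqrt{\log d}-1/H$ is binomial, with mean of order $(\log d)^{3/2}$. Each such $j$ contributes at least $2/H$ to $T(1+2/H)$, so $T(1+2/H)/H\to\infty$ in probability.

Hence the solution of (15) lies in $(1,1+2/H)$ with probability tending to 1. It follows that $0\le\tilde\theta_j\le4/H$ for all $j$ and that $\mathbf 1^T\tilde\theta=H+O_P(1)$. Thus $||\tilde\theta||^2\le(4/H)\mathbf 1^T\tilde\theta=O_P(1)$, and $\tilde u=\Sigma^{1/2}(\tilde\theta-\theta^*)$ satisfies

$$||\tilde u||^2=\tfrac12||\tilde\theta-\theta^*||^2+\tfrac12(\mathbf 1^T\tilde\theta-H)^2=O_P(1).$$

Let $\hat u$ be the corresponding vector for the actual training fit. Monotonicity of the subdifferential of the $L_1$ norm gives

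$$(1-\eta_I)||\hat u-\tilde u||\le|\hat\sigma-1|\,||\Sigma^{-1/2}z||+\eta_I||\tilde u||=o_P(1),$$

because $d/n\to0$. Hence $||\hat u||=O_P(1)$, as required.

Theorem 2 now gives the assertion for $c=c_K$. By (12), the training fits at $\hat\lambda$ satisfy $t\,\bar{\mathcal E}_{\hat m}^2=O_P\{\log(eM)\}=o_P(H^2)$. In view of (14), this forces $\hat\lambda\sqrt{t/\log d}\to1$ in probability. Therefore $c\hat\lambda\sqrt{n/\log d}\to c/c_K$. If $c\ne c_K$, the result follows from (14) applied to the full sample. □

*Proof of Theorem 5.* We may take $\rho>0$. Let $I$ be a training set or the full sample. Put $\hat\Sigma=X_I^TX_I/N$ and $v=X_I^Ty_I/N$, and let $\tilde\beta=\hat\Sigma^{-1}v$ be the least squares estimator. The decrease in mean squared residual from fitting the model $S$ is $g_I(S)=v_S^T\hat\Sigma_{S,S}^{-1}v_S$. Write $g_I$ for its value at the full model, which is the true model.

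Let $B=n\mathcal E(0)^2=n\rho^2d/2$, so that $B/d\to\infty$ and $B/d^2\to0$. Expanding $y_I=X_I\beta^*+\epsilon_I$ gives

$$ng_I=B+O_P\left(\frac B{\sqrt n}\right)+O_P(\sqrt B)+\frac nN\{d+O_P(\sqrt d)\}=B+\frac{nd}N+o_P(d). \tag{16}$$

In particular, $g_I=\{1+o_P(1)\}d\rho^2/2$.

We show that no intermediate model is ever selected. Since $n\rho^2/\log d\to\infty$ and $\mathrm{var}(y_i)$ is bounded, standard tail bounds give $v_j=\{1+o_P(1)\}\rho/2$ and $\tilde\beta_j=\{1+o_P(1)\}\rho$, uniformly in $j$. We also have $\eta_I=o_P(1)$. If $0<|S|\le d/2$, then the smallest eigenvalue of $\Sigma_{S,S}$ is at least $3/4$, and

$$g_I(S)\le\{1+o_P(1)\}|S|\rho^2/3.$$

If $d/2<|S|<d$, let $J=S^c$. Since $\Sigma^{-1}=I_d+\mathbf 1\mathbf 1^T/d$, the largest eigenvalue of $(\Sigma^{-1})_{J,J}$ is at most $3/2$, and

$$g_I-g_I(S)=\tilde\beta_J^T\{(\hat\Sigma^{-1})_{J,J}\}^{-1}\tilde\beta_J\ge\{1-o_P(1)\}\,2|J|\rho^2/3.$$

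Both bounds are uniform in $S$. With probability tending to 1, they give $g_I(S)<|S|g_I/d$ for every nonempty proper $S$. The $L_0$ estimator on $I$ is then $\tilde\beta$ for $\lambda<\lambda_I=g_I/(2d)$, and it is 0 for $\lambda>\lambda_I$. Almost surely, no grid point equals $\lambda_I$.

Let $\lambda_F$ be this threshold for the full sample, and let $\lambda_T$ be the smallest of the $K$ training thresholds. By (16), $\lambda_F<\lambda_0<\lambda_T$ with probability tending to 1, and $\lambda_T/\lambda_F\to1$ in probability.

On each validation fold, the residual sum of squares of the zero estimator exceeds $||\epsilon_{I_\ell}||^2$ by $\{1+o_P(1)\}B/K$. For the training least squares estimator, the difference is $O_P(d)=o_P(B)$. Hence, with probability tending to 1, the CV minimizers are exactly the grid points below $\lambda_T$, and $\lambda_0\le\hat\lambda<\lambda_T$.

It follows that $c_K\hat\lambda<\lambda_F<\hat\lambda$ with probability tending to 1, which identifies all of the fits. Their model errors are $\mathcal E(0)^2=d\rho^2/2$ and, for full-sample least squares, $\{1+o_P(1)\}d/n$. □

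## REFERENCES

Adler, R. and Taylor, J. (2007). *Random Fields and Geometry*. Springer.

Arlot, S. and Celisse, A. (2010). A survey of cross-validation procedures for model selection. *Stat. Surv.* **4**, 40–79.

Baraud, Y., Giraud, C., and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* **37**, 630–672.

Bellec, P. and Tsybakov, A. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* **178**, 827–860.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24**, 2350–2383.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42**, 2340–2381.

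Chaudhuri, A. and Chatterjee, S. (2023). A cross-validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. *Ann. Statist.* **51**, 1534–1560.

Chetverikov, D., Liao, Z., and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* **49**, 1300–1317.

Dicker, L., Huang, B., and Lin, X. (2013). Variable selection and estimation with the seamless-$L_0$ penalty. *Statist. Sinica* **23**, 929–962.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **96**, 1348–1360.

Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. *Statist. Sinica* **29**, 1607–1630.

Friedman, J., Hastie, T., and Tibshirani, R. (2010). Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.* **33**, 1–22.

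Ghirlanda, S. and Guerra, F. (1998). General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. *J. Phys. A* **31**, 9149–9155.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Homrighausen, D. and McDonald, D. (2017). Risk consistency of cross-validation with lasso-type procedures. *Statist. Sinica* **27**, 1017–1036.

Lecué, G. and Mitchell, C. (2012). Oracle inequalities for cross-validation type procedures. *Electron. J. Stat.* **6**, 1803–1837.

Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* **49**, 2313–2335.

Nason, G. (1996). Wavelet shrinkage using cross-validation. *J. Roy. Stat. Soc. B* **58**, 463–479.

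Raskutti, G., Wainwright, M., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE T. Inform. Theory* **57**, 6976–6994.

van de Geer, S. and Wainwright, M. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* **79**, 159–200.

van der Vaart, A., Dudoit, S., and van der Laan, M. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* **24**, 351–371.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

Zhang, C. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.
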